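# The Price of Not Knowing the Straggler Distribution in Coordinate Gradient Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block coordinate gradient coding (BCGC) tunes the redundancy of each coordinate of a gradient to the distribution of the workers' speeds, which it takes as known. This paper determines how much that knowledge is worth. We consider $N$ workers with i.i.d. speeds of arbitrary distribution, and let each worker evaluate partial derivatives in any order fixed in advance. First, we prove a converse that holds for all such orders and all codes. Then, we show that the cyclic order, which uses no information about the distribution, has expected runtime within a factor $(1+o(1))\log\log N$ of the best scheme that knows the distribution. No deterministic scheme does better, so the factor is exact, including its leading constant. For the completion probability, the same factor in the threshold is optimal even among randomized schemes. Finally, for a known shifted-exponential distribution, we find the exact asymptotic minimum of the expected runtime over all schemes. It is smaller than that of optimally tuned BCGC by a factor $(1+o(1))\log\log N$.

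## I. Introduction

In synchronous distributed learning, a few slow workers can delay every iteration. Gradient coding [2] counters them with redundant computation. If a fixed fraction of the workers fail at random, replication of order $\log N$ is necessary and sufficient for exact recovery with high probability, and fractional repetition achieves it [3], [4]. If workers are only slow, their unfinished work is useful, and the order of computation becomes part of the design.

Designs for such *partial stragglers* are of two kinds. The first kind is tuned to a speed distribution. It includes hierarchical coded computation [5], optimized replication [6], and the BCGC scheme of Wang, Cui, Li, Zou and Xiong [1], which optimizes one redundancy level per coordinate for an arbitrary known distribution. For shifted-exponential distributions, [1] proves that its two closed-form solutions are within factors $O(\log^2N)$ and $O(\log N)$ of the best BCGC scheme. It gives no lower bound for other schemes.

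The second kind needs no distribution. Amiri and Gündüz [7] study cyclic scheduling under a more general delay model and compare it numerically with a bound that assumes the delays are known in advance. Nested gradient codes [8] adapt the encoding to the number of stragglers. Ramamoorthy, Meng and Girimaji [9] optimize the order for a worst-case combinatorial criterion, because accurate speed models are hard to obtain. None of these works bounds the loss relative to the best tuned scheme uniformly over distributions.

We therefore ask: *in the model of [1], how much runtime must be lost if the scheme is chosen without knowing the distribution?* Our results are as follows.

- We prove an explicit lower bound on the failure probability of every scheme, for every distribution, threshold and $N$ (Theorem 1).
- We show that the price of not knowing the distribution is $(1+o(1))\log\log N$, and that the cyclic order attains it (Theorems 2–4). This is the main result. Compared with the guarantees in [1], the factor is exponentially smaller, the distribution is arbitrary and unknown, and the benchmark is the best of all schemes.
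- For a known distribution, we show that blocks of fractional repetition are optimal up to absolute constants at any given threshold (Theorem 5). For shifted-exponential distributions, we determine the optimal expected runtime asymptotically and the optimal large-threshold exponent exactly (Theorems 6 and 7).

The converse uses the second moment method familiar from random covering [10], [11], together with a classical rearrangement inequality [12]. Theorem 7 is a reduction to a result of Vovk and Wang [13] on merging p-values.

***Notation.*** We write $[N]=\{1,\dots,N\}$ and $H_N=\sum_{n\in[N]}1/n$. Logarithms are natural, $|\mathcal A|$ is the Lebesgue measure of $\mathcal A$, and $a\sim b$ means $a/b\to1$.

## II. System Setting

We adopt the model of [1]. A master needs all $L$ coordinates of a gradient, each a sum over $M$ samples. The $ML$ per-sample partial derivatives are unrelated numbers of equal cost, and communication time is neglected. Worker $n\in[N]$ runs at a constant speed and would need time $T_n$ to evaluate all of them. (In the units of [1], all runtimes are multiplied by $MbL$.) The $T_n\in(0,\infty]$ are i.i.d. with distribution $F$, and $\bar F(y)\triangleq\Pr[T_1>y]$.

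As in [1], we use the continuous relaxation appropriate to $L\gg N$. The work is represented by $\Omega=[0,1)$. A *schedule* is a tuple $\mathbf p=(p_n)_{n\in[N]}$ of measurable maps $p_n:\Omega\to(0,1]$ such that
$$|\{\omega:p_n(\omega)\le u\}|\le u,\qquad 0<u<1.\tag{1}$$
Worker $n$ delivers $\omega$ by time $T_np_n(\omega)$, and we call $p_n(\omega)$ the *position* of $\omega$ at that worker. The runtime and the failure probability at threshold $t$ are
$$\tau(\mathbf p)\triangleq\operatorname*{ess\,sup}_{\omega\in\Omega}\ \min_{n\in[N]}T_np_n(\omega),\qquad Q(\mathbf p,t)\triangleq\Pr[\tau(\mathbf p)>t].$$
The completion probability is $1-Q(\mathbf p,t)$. The optimal values for a known $F$ are
$$\tau^*(F)\triangleq\inf_{\mathbf p}\mathbb E[\tau(\mathbf p)],\qquad Q^*(t)\triangleq\inf_{\mathbf p}Q(\mathbf p,t).$$
Let $\mathcal E_t$ be the event that $T_n>t$ for all $n$. Since $\tau(\mathbf p)\le\min_nT_n$, whenever $\bar F(t)>0$ we have
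$$Q(\mathbf p,t)=\bar F(t)^N\Pr[\tau(\mathbf p)>t\mid\mathcal E_t].\tag{2}$$

**Remark 1 (Schedules and Codes).** No code can recover the gradient before every per-sample partial derivative has been evaluated by some worker. A scheme with computation orders fixed in advance defines a schedule, in which work that a worker never does receives position 1. Our lower bounds therefore hold for every such scheme, whatever its storage, encoding and communication.

Conversely, suppose each worker stores the whole data set, as the closed-form solutions of [1] require for continuous $F$. A schedule is then implemented by identifying $\Omega$ with the coordinates and letting worker $n$ process them in increasing order of $p_n$. Each worker sends at most one scalar per coordinate, as in BCGC. All schedules constructed below are piecewise constant, so their rounding loss vanishes as $L\to\infty$.

For comparison, BCGC protects a fraction $x_i$ of the coordinates against $i$ stragglers. With $T_{(1)}\le\dots\le T_{(N)}$, its runtime is $\frac1N\max_{0\le n<N}T_{(N-n)}\sum_{i\le n}(i+1)x_i$. Let $\tau^{\rm B}(F)$ be its minimum expected runtime, and let $\nu_n\triangleq\mathbb E[T_{(N+1-n)}]$. Jensen's inequality and [1, Theorem 2] give
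$$\tau^{\rm B}(F)\ge\frac1{NS},\qquad S\triangleq\sum_{n=1}^{N-1}\frac1{n(n+1)\nu_n}+\frac1{N\nu_N}.\tag{3}$$

## III. Schedules and a Converse

This section first describes the two kinds of schedules that we use, and then bounds the performance of all schedules.

### A. Cyclic and Block Repetition Schedules

The *cyclic schedule* $\mathbf p^{\rm cyc}$ applies the order of [7] to coordinates. Cut $\Omega$ into equal intervals $\mathcal B_1,\dots,\mathcal B_N$, indexed modulo $N$, and set $p^{\rm cyc}_n=i/N$ on $\mathcal B_{n+i-1}$ for $i\in[N]$.

A *block repetition schedule* combines the blocks of [1] with the fractional repetition of [2]. Its parameters are $k_1,\dots,k_J\in[N]$ and $w_1\ge\dots\ge w_J>w_{J+1}=0$, subject to
$$\sum_{j\in[J]}k_j(w_j-w_{j+1})\ge1.\tag{4}$$
Partition $\Omega$ into $J$ intervals, the $j$-th of length at most $k_j(w_j-w_{j+1})$. Cut the $j$-th interval into $k_j$ equal pieces and assign them to $k_j$ disjoint groups of $\lfloor N/k_j\rfloor$ workers. A worker gives position $\min\{1,w_j\}$ to its piece of the $j$-th interval, and position 1 to all work not assigned to it.

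Condition (1) holds because $\sum_{j:w_j\le u}(w_j-w_{j+1})\le u$. Let $Y_j$ be the maximum, over the $k_j$ groups, of the smallest $T_n$ in the group. Then
$$\tau(\mathbf p)\le\max_{j\in[J]}w_jY_j,\qquad \Pr[Y_j>y]\le k_j\bar F(y)^{\lfloor N/k_j\rfloor}.\tag{5}$$

### B. Converse

**Lemma 1 (Failure on a Subset).** *Fix a schedule $\mathbf p$ and $t>0$, and define*
$$h(u)\triangleq-\log\bar F(t/u),\qquad\Phi_\omega(u)\triangleq\sum_{n\in[N]}h(\max\{p_n(\omega),u\}).$$
*Let $\mathcal A\subseteq\Omega$ have measure $\alpha>0$, with $h(p_n(\omega))<\infty$ for all $\omega\in\mathcal A$ and $n\in[N]$. Then*
$$Q(\mathbf p,t)\ge\alpha\Big/\sup_{\omega\in\mathcal A}\int_0^\alpha e^{\Phi_\omega(u)}\,du.$$

*Proof:* See Appendix A.

Next, we remove the dependence on the schedule. Fix $\gamma>0$ and $t>0$ with $\bar F(t)>0$. Let
$$g(u)\triangleq N\log\frac{\bar F(t)}{\bar F(t/u)}\quad(0<u\le1),\qquad g(u)\triangleq0\quad(u>1).$$
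Thus $g$ is nonincreasing, possibly infinite, and $\Pr[T_nu>t\mid\mathcal E_t]=e^{-g(u)/N}$. Define
$$\psi(z)\triangleq z\log(1+\gamma z),\qquad m(u)\triangleq\min\{N,\psi^{-1}(g(u))\},\qquad\rho\triangleq\int_0^1m(u)\,du.\tag{6}$$

**Theorem 1 (Converse for All Schedules).** *For every $K>\rho$,*
$$Q^*(t/K)\ge\bar F(t)^N\left(1+\frac{\gamma\rho}{K-\rho}\right)^{-1}.$$

*Proof:* See Appendix B.

Informally, $m(u)$ is the number of groups into which the workers can be split if every group must contain a worker that reaches position $u$. So $\rho$ approximates the work that block repetition can finish by time $t$. Theorem 1 shows that the same quantity limits every schedule.

## IV. Scheduling with an Unknown Distribution

This section formulates the main question and answers it with matching upper and lower bounds.

### A. Problem Formulation

**Problem 1 (Price of Not Knowing the Distribution).**
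$$\Pi_N\triangleq\inf_{\mathbf p}\ \sup_{F:\ \tau^*(F)<\infty}\ \frac{\mathbb E_F[\tau(\mathbf p)]}{\tau^*(F)}.$$

The schedule in the numerator depends only on $N$, whereas the denominator is optimized for each $F$.

BCGC can be far from this benchmark even when it knows $F$. Let $T_n$ equal $1$ or $N$ with equal probabilities. Then $\nu_n\ge N/2$ for $n\le N/2$, so $S\le4/N$ and $\tau^{\rm B}(F)\ge1/4$. The cyclic schedule always finishes by time 1, and it finishes by time $r/N$ unless $r$ consecutive workers are slow. Taking $r=\lceil2\log_2N\rceil$ gives $\mathbb E[\tau(\mathbf p^{\rm cyc})]=O(\log N/N)$.

### B. Optimal Solution

The upper bound holds at all thresholds simultaneously, so it covers both performance metrics of [1].

**Theorem 2 (Guarantee for the Cyclic Schedule).** *For $\epsilon\in(0,1)$, let*
$$K_\epsilon\triangleq(1+\epsilon)\left(1+\frac3{\epsilon^3}+\frac{1+\log(1+\log N)}{1-\epsilon}\right).$$
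*For every $N$, every $F$ and every $t>0$,*
$$Q(\mathbf p^{\rm cyc},t)\le(1+\epsilon)\,Q^*(t/K_\epsilon).$$

*Proof:* See Appendix C.

**Theorem 3 (Hard Distributions).** *Fix $\delta\in(0,1)$ and let $t_N\triangleq1/((1-\delta)\log\log N)$. The following hold for all sufficiently large $N$.*

*(i) For every schedule $\mathbf p$, there is a finitely supported $F$ with $Q(\mathbf p,1)\ge1-\delta$ and $\tau^*(F)\le t_N$.*

*(ii) For every random schedule $\mathbf p$ independent of the $T_n$, there is a finitely supported $F$ with $Q^*(t_N)<\delta\,Q(\mathbf p,1)$. Here $Q(\mathbf p,1)$ includes the randomness of $\mathbf p$.*

*Proof:* See Appendix D.

Part (ii) shows that the factor $\log\log N$ in Theorem 2 cannot be reduced by randomizing the schedule, even if the prefactor $1+\epsilon$ is replaced by an arbitrary constant.

**Theorem 4 (Optimal Value of Problem 1).** *As $N\to\infty$,*
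$$\Pi_N\sim\log\log N,$$
*and the cyclic schedule attains this value asymptotically.*

*Proof:* Integrating Theorem 2 over $t$ gives $\mathbb E[\tau(\mathbf p^{\rm cyc})]\le(1+\epsilon)K_\epsilon\tau^*(F)$. Theorem 3(i) gives $\Pi_N\ge(1-\delta)^2\log\log N$ for large $N$. Both $\epsilon$ and $\delta$ are arbitrary. ∎

The double logarithm can be understood as follows. A block with $k$ groups pays a redundancy factor of about $\log k$ to ensure that every group finishes. Values of $k$ with comparable logarithms form one scale, and there are about $\log\log N$ scales. A schedule that knows $F$ gives each scale its own share of the coordinates, so their contributions add up. Against a fixed schedule, $F$ can be chosen so that all scales together achieve only about as much as one.

## V. Scheduling with a Known Distribution

This section studies the benchmark itself, first for arbitrary distributions and then for those analyzed in [1].

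### A. Arbitrary Distribution

**Theorem 5 (Near-optimality of Block Repetition).** *For every $N$, $F$ and $t>0$, the infimum of $Q(\mathbf p,t)$ over block repetition schedules is at most $2Q^*(t/24)$.*

*Proof:* See Appendix E.

Thus, at a given threshold, the block structure of [1] loses only absolute constants, provided each block waits for one worker per group instead of a fixed number of workers.

### B. Shifted-exponential Distribution

Let $\bar F(y)=e^{-\mu(y-t_0)}$ for $y\ge t_0$, where $\mu>0$ and $t_0\ge0$ are fixed. The analysis in [1] treats $t_0>0$, and its fit to Amazon EC2 measurements has $t_0=0$.

**Theorem 6 (Minimum Expected Runtime).** *As $N\to\infty$,*
$$\tau^*(F)\sim\begin{cases}\dfrac{\log N}{\mu N\log\log N},&t_0>0,\\[3mm]\dfrac1{\mu N\log\log N},&t_0=0.\end{cases}$$
*Block repetition schedules attain these values. In both cases, $\tau^{\rm B}(F)\sim\tau^*(F)\log\log N$.*

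*Proof:* See Appendix F.

**Remark 2 (A Natural Hard Distribution).** The cyclic schedule already loses a factor of order $\log\log N$ on the exponential distribution. Let $t_0=0$ and $t=\theta/(\mu N)$ with $0<\theta<1$. In Lemma 1, take $\mathcal A=\Omega$. Then $\Phi_\omega(u)\le\theta(1+\log(1/u))$, so $Q(\mathbf p^{\rm cyc},t)\ge(1-\theta)e^{-\theta}$. Integration gives $\mathbb E[\tau(\mathbf p^{\rm cyc})]\ge1/(e\mu N)$.

Finally, fix $N$ and let $t\to\infty$. The best failure exponent of BCGC is $\mu NH_N$, attained by the harmonic partition in [1, Theorem 8]. For $N\ge3$, let $z$ be the positive solution of $z^2=N((z+1)\log(z+1)-z)$, and define
$$a_N\triangleq\frac{(z+N)^2}{(z+1)N}.$$

**Theorem 7 (Optimal Exponent at Large Threshold).** *For every $N\ge3$,*
$$\lim_{t\to\infty}-\frac1t\log Q^*(t)=\mu Na_N.$$

*Proof:* See Appendix G.

At $N=20$, the value used in most experiments of [1], we have $a_N\approx5.48$ and $H_N\approx3.60$. The optimal exponent therefore exceeds that of BCGC by about 52%.

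## VI. Conclusion

For workers with i.i.d. speeds, knowing the distribution is worth a factor $(1+o(1))\log\log N$ in the worst case, and the cyclic order is asymptotically the best choice without that knowledge. The converse behind this result also determines the optimal runtime for shifted-exponential distributions.

The main result is asymptotic, and the additive constants in Theorem 2 are not optimized. The lower bound on the expected runtime concerns deterministic schedules; for randomized schedules we have settled only the completion probability. Storage limits and feedback that changes the order of computation lie outside the model.

## Appendix A: Proof of Lemma 1

For $\omega\in\mathcal A$, let $I(\omega)$ indicate that $T_np_n(\omega)>t$ for all $n$. Its mean is $\pi(\omega)=\prod_ne^{-h(p_n(\omega))}>0$. Let $Z\triangleq\int_{\mathcal A}I(\omega)/\pi(\omega)\,d\omega$. Then $\mathbb E[Z]=\alpha$, and $Z>0$ implies $\tau(\mathbf p)>t$.

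By independence, $\mathbb E[I(\omega)I(\omega')]=\prod_ne^{-h(\min\{p_n(\omega),p_n(\omega')\})}$. Hence, for fixed $\omega$,
$$\frac{\mathbb E[I(\omega)I(\omega')]}{\pi(\omega)\pi(\omega')}=\prod_nf_n(p_n(\omega')),\qquad f_n(u)\triangleq e^{h(\max\{p_n(\omega),u\})}.$$
Each $f_n$ is nonincreasing. So for any $z_n\ge0$, the set $\{u\in(0,1]:f_n(u)>z_n\}$ is an interval with endpoints $0$ and some $b_n\ge0$. By (1),
$$|\{\omega'\in\mathcal A:f_n(p_n(\omega'))>z_n\ \forall n\}|\le\min\{\alpha,b_1,\dots,b_N\}=|\{u\in(0,\alpha):f_n(u)>z_n\ \forall n\}|.$$
Integrating over $(z_1,\dots,z_N)\in[0,\infty)^N$ gives
$$\int_{\mathcal A}\prod_nf_n(p_n(\omega'))\,d\omega'\le\int_0^\alpha e^{\Phi_\omega(u)}\,du.$$
Therefore $\mathbb E[Z^2]\le\alpha\sup_{\omega\in\mathcal A}\int_0^\alpha e^{\Phi_\omega(u)}du$. The lemma follows from $\Pr[Z>0]\ge\mathbb E[Z]^2/\mathbb E[Z^2]$. ∎

## Appendix B: Proof of Theorem 1

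Fix a schedule $\mathbf p$. Conditionally on $\mathcal E_t$, the $T_n$ are still i.i.d. We apply Lemma 1 to the conditional distribution at threshold $t/K$, for which $h(u)=g(Ku)/N$.

Let $m_n(\omega)\triangleq m(Kp_n(\omega))$. Since $m$ is nonincreasing and vanishes beyond 1, (1) gives
$$\int_\Omega m_n(\omega)\,d\omega\le\int_0^1m(Ku)\,du\le\rho/K.$$
By Markov's inequality, $\mathcal A\triangleq\{\omega:\sum_nm_n(\omega)<N\}$ has measure $\alpha\ge1-\rho/K>0$.

Let $\omega\in\mathcal A$ and $v=\max\{p_n(\omega),u\}$. Then $m(Kv)=\min\{m_n(\omega),m(Ku)\}<N$, so the truncation in (6) is inactive at $Kv$. Thus $h(v)$ is finite, and
$$h(v)=\frac{\psi(m(Kv))}N\le\frac{m_n(\omega)}N\log(1+\gamma m(Ku)).$$
Summing over $n$ gives $e^{\Phi_\omega(u)}\le1+\gamma m(Ku)$. Lemma 1 now yields
$$\Pr[\tau(\mathbf p)>t/K\mid\mathcal E_t]\ge\frac{\alpha}{\alpha+\gamma\rho/K}\ge\left(1+\frac{\gamma\rho}{K-\rho}\right)^{-1}.$$
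Multiplying by $\Pr[\mathcal E_t]=\bar F(t)^N$ proves the theorem. ∎

## Appendix C: Proof of Theorem 2

We may assume $Q(\mathbf p^{\rm cyc},t)>0$. By (2), this probability equals $q\bar F(t)^N$, where $q\in(0,1]$ is the failure probability given $\mathcal E_t$. Define
$$G(u)\triangleq\int_u^1g(v)\,dv,\qquad\ell(u)\triangleq\log\frac3{qu}.$$

First, we bound $G$. Fix $u\in[1/N,1]$ and let $r=\lfloor Nu\rfloor\ge Nu/2$. The set $\Omega$ is covered by $\lceil N/r\rceil\le3/u$ runs of $r$ consecutive intervals. Consider the run $\mathcal B_a,\dots,\mathcal B_{a+r-1}$. For $i=r,\dots,N$, worker $a+r-i$ (modulo $N$) has the whole run at positions at most $i/N$. These workers are distinct. Given $\mathcal E_t$, the run is therefore unfinished at time $t$ with probability at most
$$\exp\Big(-\frac1N\sum_{i=r}^Ng(i/N)\Big)\le e^{-G(r/N)}\le e^{-G(u)}.$$
The union bound gives $q\le(3/u)e^{-G(u)}$, that is,
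$$G(u)\le\ell(u),\qquad1/N\le u\le1.\tag{7}$$

Next, we bound $\rho$ for $\gamma=\epsilon^2/q$. Let $m_0(u)\triangleq3\epsilon^{-2}u^{\epsilon-1}$, so that $\log(1+\gamma m_0(u))\ge(1-\epsilon)\ell(u)$. If $m(u)>m_0(u)$, then $g(u)\ge\psi(m(u))\ge(1-\epsilon)\ell(u)m(u)$. Hence, in all cases,
$$m(u)\le m_0(u)+\frac{g(u)}{(1-\epsilon)\ell(u)}.\tag{8}$$
Integration by parts, (7) and $\ell(1)>1$ give
$$\begin{aligned}\int_{1/N}^1\frac{g(u)}{\ell(u)}\,du&=\frac{G(1/N)}{\ell(1/N)}+\int_{1/N}^1\frac{G(u)}{u\,\ell(u)^2}\,du\\&\le1+\log\frac{\ell(1/N)}{\ell(1)}\le1+\log(1+\log N).\end{aligned}$$
Also, $\int_0^{1/N}m\le1$ and $\int_0^1m_0=3/\epsilon^3$. With (8), these bounds give $\rho\le K_\epsilon/(1+\epsilon)$, and so $\rho/(K_\epsilon-\rho)\le1/\epsilon$.

Finally, Theorem 1 yields
$$Q^*(t/K_\epsilon)\ge\frac{\bar F(t)^N}{1+\gamma/\epsilon}=\frac{q\bar F(t)^N}{q+\epsilon}\ge\frac{Q(\mathbf p^{\rm cyc},t)}{1+\epsilon}.\qquad∎$$

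## Appendix D: Proof of Theorem 3

Fix $\epsilon\in(0,1/4)$, to be chosen small in terms of $\delta$, and write $D\triangleq\log\log N$. All asymptotic estimates below are for fixed $\epsilon$ and are uniform in the schedule and in $j$.

Let $s_j\triangleq D^2(1+\epsilon)^j$ for $j\ge0$, and let $J$ be the largest index with $s_J\le\frac12\log N$. Then $J\sim D/\log(1+\epsilon)$. Set $u_j\triangleq e^{-s_j}$ for $j\in[J]$, $u_{J+1}\triangleq0$, and $v_0\triangleq\epsilon/(4N)$.

**Step 1: a part of the work that $\mathbf p$ treats uniformly.** For $j\in[J]$, define
$$\phi_j(\omega)\triangleq\frac{\#\{n:p_n(\omega)\le u_j\}}{Nu_j}.$$
By (1), $\int_\Omega\phi_j\le1$. By Markov's inequality and (1), the set on which both
$$\sum_j\phi_j(\omega)\le(1+\epsilon)J\qquad\text{and}\qquad\min_np_n(\omega)>v_0$$
hold has measure at least $\epsilon/(1+\epsilon)-\epsilon/4\ge\epsilon/2$.

On this set, round $\phi_j$ up to $c_j\triangleq\epsilon(\lfloor\phi_j/\epsilon\rfloor+1)$. Then
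$$c_j\ge\max\{\phi_j,\epsilon\},\qquad\sum_jc_j\le(1+2\epsilon)J.\tag{9}$$
The partial sums of the positive integers $c_j/\epsilon$ determine the vector $\mathbf c$, and they form a subset of $[\lfloor2J/\epsilon\rfloor]$. So $\mathbf c$ lies in a fixed set of at most $C\triangleq2^{2J/\epsilon}=e^{O(D)}$ vectors. One of these vectors is attained on a set $\mathcal A$ of measure
$$\alpha\ge\frac{\epsilon}{2C}=e^{-O(D)}.$$
Fix this $\mathbf c$ and $\mathcal A$.

**Step 2: the distribution.** Let $\xi_1,\dots,\xi_J$ be independent Bernoulli variables with $\Pr[\xi_j=0]=e^{-\eta_j}$, where
$$\eta_j\triangleq\frac{(1-\epsilon)(s_j-s_{j-1})}{Nu_jc_j}.$$
Let $F$ be the distribution of $1/\max\{v_0,\xi_1u_1,\dots,\xi_Ju_J\}$. It is finitely supported and depends on $\mathbf p$ only through $\mathbf c$.

**Step 3: $\mathbf p$ fails at time 1.** At $t=1$, the function in Lemma 1 is $h(u)=\sum_{j:u_j\ge u}\eta_j$ for $u>v_0$. For $\omega\in\mathcal A$, all positions exceed $v_0$. Therefore, by (9),
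$$\Phi_\omega(u)=\sum_{j\in[J]:\,u_j\ge u}\eta_jNu_j\phi_j(\omega)\le(1-\epsilon)\sum_{j\in[J]:\,s_j\le\log(1/u)}(s_j-s_{j-1}).$$
The right side is zero for $u>u_1$ and at most $(1-\epsilon)\log(1/u)$ otherwise. Hence
$$\int_0^\alpha e^{\Phi_\omega(u)}\,du\le\alpha+\int_0^{u_1}u^{\epsilon-1}\,du\le\alpha+\frac{e^{-\epsilon D^2}}\epsilon=(1+o(1))\alpha.$$
Lemma 1 gives
$$Q(\mathbf p,1)\ge1-o(1).\tag{10}$$

**Step 4: a faster schedule for this distribution.** Define
$$\kappa\triangleq\frac{(1+\epsilon)^2}{\epsilon(1-\epsilon)},\qquad r_j\triangleq\lceil\kappa Nu_jc_j\rceil,\qquad k_j\triangleq\lfloor N/r_j\rfloor.$$
We have $Nu_jc_j\ge\epsilon\sqrt N$ and $u_jc_j\le2Je^{-D^2}\to0$. So $k_j\in[N]$ for large $N$, and $k_j\sim1/(\kappa u_jc_j)$.

Let $R\triangleq\sum_jk_j(u_j-u_{j+1})$. Since $u_{j+1}/u_j\le e^{-\epsilon D^2}$, we have $R\sim\kappa^{-1}\sum_j1/c_j$. The Cauchy–Schwarz inequality and (9) give $\sum_j1/c_j\ge J/(1+2\epsilon)$. As $\log(1+\epsilon)\le\epsilon$, it follows that
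$$R\ge(1-o(1))\frac{1-\epsilon}{(1+\epsilon)^2(1+2\epsilon)}\,D.\tag{11}$$

Let $\mathbf p'$ be the block repetition schedule with parameters $k_j$ and $w_j=u_j/R$, which satisfy (4). The definitions give
$$\lfloor N/k_j\rfloor\ge r_j,\qquad\bar F(1/u_j)\le e^{-\eta_j},\qquad r_j\eta_j\ge(1+\epsilon)s_j,\qquad k_j\le\frac1{\kappa\epsilon u_j}\le e^{s_j}.$$
By (5), $\Pr[Y_j>1/u_j]\le e^{-\epsilon s_j}$, and hence
$$Q(\mathbf p',1/R)\le Je^{-\epsilon D^2}.\tag{12}$$

**Step 5: proof of (i).** To control the runtime when $\mathbf p'$ fails, we share time with the cyclic schedule:
$$p''_n\triangleq\min\Big\{1,\ \frac{p'_n}{1-\epsilon},\ \frac{p_n^{\rm cyc}}\epsilon\Big\}.$$
This is a schedule, since $|\{p_n''\le u\}|\le(1-\epsilon)u+\epsilon u$ for $u<1$. We always have $\tau(\mathbf p^{\rm cyc})\le\max_nT_n/N\le4/\epsilon$. So (12) gives
$$\tau^*(F)\le\mathbb E[\tau(\mathbf p'')]\le\frac1{(1-\epsilon)R}+\frac4{\epsilon^2}Je^{-\epsilon D^2}.$$
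By (11), the right side is at most $t_N$ if $\epsilon$ is small and $N$ is large. Together with (10), this proves (i).

**Step 6: proof of (ii).** Apply Step 1 to each realization of the random schedule, taking the lexicographically first suitable $\mathbf c$. Some vector $\mathbf c$ is selected with probability at least $1/C$. For the corresponding $F$, (10) gives $Q(\mathbf p,1)\ge1/(2C)=e^{-O(D)}$. Since $1/R\le t_N$, (12) gives $Q^*(t_N)\le Je^{-\epsilon D^2}=o(1/C)$. ∎

## Appendix E: Proof of Theorem 5

We may assume that the infimum is positive. By (2), it equals $q\bar F(t)^N$ for some $q\in(0,1]$. Take $\gamma=1/q$. We claim that $\rho\le12$.

Suppose that $\rho>12$. For $k=1,2,4,\dots$, let $w_k\triangleq|\{u:m(u)>4k\}|$, and use one block with $k$ groups for each $k$ with $w_k>0$. Let $k(u)$ be the largest of these $k$ with $4k<m(u)$, or zero if there is none. Then $k(u)\ge m(u)/8-1/2$, so
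$$\sum_kk(w_k-w_{2k})=\int_0^1k(u)\,du\ge\frac\rho8-\frac12>1.$$
Multiply all $w_k$ by a factor slightly smaller than 1. Condition (4) still holds, and now $g(w_k)\ge\psi(4k)$. Apply (5) conditionally on $\mathcal E_t$ and use $\lfloor N/k\rfloor\ge N/(2k)$. The conditional failure probability is at most
$$\sum_kke^{-\psi(4k)/(2k)}=\sum_k\frac k{(1+4\gamma k)^2}\le\frac{q^2}8<q.$$
This contradicts the definition of $q$ and proves the claim.

Theorem 1 with $K=24$ now gives $Q^*(t/24)\ge\bar F(t)^N/(1+\gamma)\ge q\bar F(t)^N/2$. ∎

## Appendix F: Proof of Theorem 6

Write $D\triangleq\log\log N$. Let $\Delta\triangleq D/\log N$ if $t_0>0$, and $\Delta\triangleq D$ if $t_0=0$. We must show that $\tau^*(F)\sim1/(\mu N\Delta)$ and $\tau^{\rm B}(F)\sim D/(\mu N\Delta)$. Fix $\epsilon\in(0,1)$.

**Lower bound.** Fix $\gamma>0$, and set $\theta=(1-\epsilon)/\Delta$ and $t=\theta/(\mu N)$. Then $\bar F(t)^N\to1$ and $g(u)\le\max\{0,\theta/u-\mu Nt_0\}$. Therefore
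$$\rho=\int_0^N|\{u:m(u)>z\}|\,dz\le\int_0^N\min\Big\{1,\frac\theta{\mu Nt_0+\psi(z)}\Big\}\,dz.$$

If $t_0=0$, then $\theta\to0$, so the range $z\le1$ contributes $o(1)$. The remaining range contributes at most $\theta\int_1^Ndz/\psi(z)\sim\theta D$.

If $t_0>0$, the range $z\le N/\log N$ contributes $O(\theta/\log N)=o(1)$. The remaining range contributes at most $\theta D/\log(\gamma N/\log N)$.

In both cases, $\rho\le1-\epsilon+o(1)$. Theorem 1 with $K=1$ gives $\liminf_NQ^*(t)\ge\epsilon/(\epsilon+\gamma)$. Since $\gamma$ is arbitrary, $Q^*(t)\to1$, and $\tau^*(F)\ge(1-\epsilon-o(1))/(\mu N\Delta)$.

**Upper bound.** Let $k_{\min}=ND/\log N$ if $t_0>0$, and $k_{\min}=D$ if $t_0=0$. Let $k_1<\dots<k_J$ be the integers of the form $\lceil(1+\epsilon)^i\rceil$ in $[k_{\min},N/D]$, and put $k_0=0$. Define
$$y_j\triangleq t_0+\frac{\log k_j}{\mu\lfloor N/k_j\rfloor},\qquad R\triangleq\sum_{j\in[J]}\frac{k_j-k_{j-1}}{y_j},\qquad w_j\triangleq\frac1{Ry_j}.$$
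The $w_j$ decrease, and summation by parts gives equality in (4).

Uniformly in $j$, we have $y_j\sim k_j\log k_j/(\mu N)$. Comparison with a harmonic sum gives
$$\sum_j\frac1{\log k_j}\sim\frac{\log\log(N/D)-\log\log k_{\min}}{\log(1+\epsilon)}\sim\frac\Delta{\log(1+\epsilon)}.$$
Since $(k_j-k_{j-1})/k_j\ge(1-o(1))\epsilon/(1+\epsilon)$, we obtain $R\ge(1-o(1))\mu N\Delta/(1+\epsilon)$.

By (5), $\Pr[Y_j>sy_j]\le k_j^{1-s}$ for $s\ge1$. The $k_j$ grow geometrically and $k_1\to\infty$. The resulting block repetition schedule therefore satisfies
$$R\,\mathbb E[\tau(\mathbf p)]\le\mathbb E\Big[\max_j\frac{Y_j}{y_j}\Big]\le1+\epsilon+\sum_j\frac{k_j^{-\epsilon}}{\log k_j}=1+\epsilon+o(1).$$
Letting $\epsilon\to0$ gives the formula for $\tau^*(F)$.

**BCGC.** In (3), $\nu_n=t_0+(H_N-H_{n-1})/\mu$ with $H_0=0$. In the sum defining $S$, the terms with $n\le\log N$ contribute $(1+o(1))\mu/\log N$. Those with $\log N<n\le\sqrt N$ contribute $O(\log^{-2}N)$. Those with $n>\sqrt N$ contribute $O(N^{-1/2})$, because $\nu_n\ge(N+1-n)/(\mu N)$. The final term of $S$ is $1/(Nt_0+1/\mu)$.

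Thus $S\sim\mu\Delta/D$ in both cases, and (3) gives the required lower bound on $\tau^{\rm B}(F)$. It is attained asymptotically by $x_0=1$ if $t_0>0$, and by $x_{N-1}=1$ if $t_0=0$. ∎

## Appendix G: Proof of Theorem 7

We use the following result [13, Section 2 and Proposition 11]. For $N\ge3$ and every $\beta\in(0,1)$,
$$\sup\ \Pr\Big[\sum_{n\in[N]}\frac1{U_n}\ge\frac{Na_N}\beta\Big]=\beta.\tag{13}$$
The supremum is over all jointly distributed $U_1,\dots,U_N\in(0,1]$ with $\Pr[U_n\le u]\le u$ for all $u\in(0,1)$.

First, fix a schedule and $a>a_N$. By (1), the $p_n$ are admissible in (13) as random variables on $\Omega$. Taking $\beta=a_N/a$ shows that $\mathcal A\triangleq\{\sum_n1/p_n<Na\}$ has positive measure. Since $h(u)\le\mu t/u$, we have $\Phi_\omega(u)\le\mu Nat$ on $\mathcal A$. Lemma 1 gives $Q(\mathbf p,t)\ge e^{-\mu Nat}$. Hence $Q^*(t)\ge e^{-\mu Na_Nt}$.

Next, fix $0<a<a'<a_N$. By (13) with $\beta=1/2$, there are admissible $U_n$ for which the event $\mathcal G\triangleq\{\sum_n1/U_n\ge2Na_N\}$ has probability $\pi\ge a'/(2a_N)$. Let $P_n\triangleq\min\{1,U_n/\pi\}$. Then $\Pr[P_n\le u\mid\mathcal G]\le u$, and $\sum_n1/P_n\ge Na'$ on $\mathcal G$.

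Round each $P_n$ up to a multiple of $1/B$. The function $\min\{1/u,Na'\}$ is uniformly continuous on $(0,1]$. So for a large integer $B$, the rounded variables still satisfy $\sum_n1/P_n\ge Na$ on $\mathcal G$. Their conditional distribution has at most $B^N$ atoms. Representing each atom by an interval of $\Omega$ gives a schedule $\mathbf p$.

Since $\bar F(y)\le e^{-\mu(y-t_0)}$ for all $y>0$, a union bound over these intervals gives
$$Q(\mathbf p,t)\le B^Ne^{\mu Nt_0}e^{-\mu Nat}.$$
Let $t\to\infty$ and then $a\to a_N$. ∎

## References

[1] Q. Wang, Y. Cui, C. Li, J. Zou, and H. Xiong, "Optimization-based block coordinate gradient coding for mitigating partial stragglers in distributed learning," arXiv:2206.02450, 2022.

[2] R. Tandon, Q. Lei, A. G. Dimakis, and N. Karampatziakis, "Gradient coding: Avoiding stragglers in distributed learning," in *Proc. ICML*, 2017.

[3] Z. Charles, D. Papailiopoulos, and J. Ellenberg, "Approximate gradient coding via sparse random graphs," arXiv:1711.06771, 2017.

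[4] S. Wang, J. Liu, and N. Shroff, "Fundamental limits of approximate gradient coding," arXiv:1901.08166, 2019.

[5] N. Ferdinand and S. C. Draper, "Hierarchical coded computation," in *Proc. IEEE ISIT*, 2018.

[6] A. Behrouzi-Far and E. Soljanin, "Efficient replication for straggler mitigation in distributed computing," arXiv:2006.02318, 2020.

[7] M. Mohammadi Amiri and D. Gündüz, "Computation scheduling for distributed machine learning with straggling workers," arXiv:1810.09992, 2018.

[8] L. Maßny, C. Hofmeister, M. Egger, R. Bitar, and A. Wachter-Zeh, "Nested gradient codes for straggler mitigation in distributed machine learning," arXiv:2212.08580, 2022.

[9] A. Ramamoorthy, R. Meng, and V. S. Girimaji, "Leveraging partial stragglers within gradient coding," in *Proc. NeurIPS*, 2024.

[10] L. A. Shepp, "Covering the circle with random arcs," *Israel J. Math.*, vol. 11, 1972.

[11] V. Falgas-Ravry, J. Larsson, and K. Markström, "Speed and concentration of the covering time for structured coupon collectors," arXiv:1601.04455, 2016.

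[12] G. G. Lorentz, "An inequality for rearrangements," *Amer. Math. Monthly*, vol. 60, 1953.

[13] V. Vovk and R. Wang, "Combining p-values via averaging," arXiv:1212.4966, version of April 2018.
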